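\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{Global density estimation for the Fokker--Planck equation with dense coupling and state-dependent diffusion at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Monte Carlo histogram that approximates the solution of the Fokker--Planck equation in $L^1(\R^d)$. Its cost is governed by two numbers that can be read off from the data. The first, $\kappa$, is the squared Hilbert--Schmidt norm of the off-diagonal blocks of the Jacobians of the drift and of the initial map. The second, $r$, counts the scalar quantities through which the diffusion matrix couples a block of coordinates to the others. At any fixed time, accuracy $\varepsilon$ costs $e^{C\kappa}(d/\varepsilon)^{C(1+r)}$ operations per evaluation. This is polynomial for mean-field, long-range and chain interactions of any fixed strength, also when the diffusion matrix has local or mean-field dependence on the state. For dissipative dynamics the same bound holds for the stationary density.
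\end{abstract}

\section{Introduction}

For $d\in\mathbb N$ and $T>0$, consider the \emph{Fokker--Planck equation}
\begin{equation}\label{fpe}
\partial_t p=-\sum_{i}\partial_{x_i}(b_i\,p)+\frac12\sum_{i,j}\partial_{x_i}\partial_{x_j}\big((\sigma\sigma^\top)_{ij}\,p\big)\qquad\text{in }(0,T]\times\R^d .
\end{equation}
By its solution we mean the density $p(t,\cdot)$ of $X_t$, where
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=F(\zeta).
\end{equation}
Here $W$ is an $\R^d$-valued Wiener process, $\zeta$ is an independent standard Gaussian vector in $\R^d$, and $F$ is Lipschitz. Gaussian initial laws, uniform laws on cubes and point masses have this form. We want to approximate the whole function $p(T,\cdot)$ in $L^1$ at a cost that is polynomial in $d$.

Jensen, Merle and Prohl \cite{JMP} build a histogram from $M$ Euler samples on Gessaman's partition, which cuts along one coordinate after another. They prove its $L^1$-consistency for non-constant $b$ and $\sigma$. Every cut divides the sample, so a single cut per coordinate already requires $M\ge2^d$. They identify the growth of $M$ with $d$ as the drawback of their method, mention the bootstrap as a possible remedy, and expect that further assumptions will be needed. We give assumptions, on the data alone, under which a histogram with resampling has polynomial cost.

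Other approaches leave this question open. Forward--reverse estimators \cite{MSS} reach the Monte Carlo rate in each fixed dimension. The method of \cite{CMT} needs a conditionally Gaussian structure. Tensor methods \cite{CO,TY} need small ranks, and the a priori rank bounds of \cite{GMSU} concern nearest-neighbour systems. Local particle filters \cite{RvH} control local marginals under weak interaction. Closest to our algorithm is the space-time particle filter of \cite{BCJKZ}, which resamples after each coordinate. Its stability in $d$ is proved there for a product model and for a mixing model that is Markov in space, and polynomial cost is conjectured more generally. To our knowledge, no polynomial bound in $L^1$ was known for general dense nonlinear drifts, or for interaction through the diffusion matrix.

The second case has a particular obstacle. If $\sigma_{ii}$ depends on $x_j$, then the quadratic variation of $X_i$ contains information about the whole path of $X_j$. The path laws of the coupled system and of a decoupled one are then in general mutually singular. Our construction gets around this by combining three tools.
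\begin{itemize}
\item[a)] The Euler scheme with $\tau=T/J$, $t_j=j\tau$ and $\Delta W^j=W_{t_{j+1}}-W_{t_j}$,
\begin{equation}\label{euler}
Y^{j+1}=Y^j+\tau b(Y^j)+\sigma(Y^j)\Delta W^j,\qquad Y^0=F(\zeta).
\end{equation}
\item[b)] A \emph{tracking process} with unit diffusion,
\begin{equation}\label{track}
Z^{j+1}=Z^j+\tau\lambda_j(Y^j-Z^j)+\Delta W^j,\qquad Z^0=0 .
\end{equation}
The rates $\lambda_j$, given in \eqref{lambda}, become large near $T$, so that $Z^J\approx Y^J$. The variable attached to coordinate $k$ is $z_k=(\zeta_k,Z_k^1,\dots,Z_k^J)\in\R^{J+1}$.
\item[c)] For each interval $S\subset\{1,\dots,d\}$, an explicit probability density $q_S$ for $z_S=(z_k)_{k\in S}$. It is obtained by freezing the other coordinates along simulated \emph{pilot paths}; see \eqref{qS}. We write $q_{<k}$, $q_{\le k}$, $q_{\{k\}}$ and $q_{>k}$ for the corresponding intervals, and set $q_\emptyset=1$.
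\end{itemize}

\begin{algorithm}\label{alg}
Choose $J,N,M\in\mathbb N$ and a cell width $\delta>0$.
\begin{itemize}
\item[1)] \textbf{(Pilot sample)} Simulate $N$ independent paths of \eqref{euler}. They determine the densities $q_S$.
\item[2)] \textbf{(Sampling)} For each $k$, draw $z_k^1,\dots,z_k^M$ from $q_{\{k\}}$, and draw $M$ uniform random numbers. All draws are independent given the pilots, and are stored.
\item[3)] \textbf{(Splitting and resampling)} Given $x\in\R^d$, let $R=I_1\times\dots\times I_d$ be the cell of the grid $\delta\mathbb Z^d$ that contains it. For $k=1,\dots,d$, form $M$ particles of level $k$. The $m$-th one is obtained by appending $z_k^m$ to a particle of level $k-1$ (the empty one if $k=1$). That particle is selected with probability proportional to its weight, using the $m$-th uniform number of level $k$. The weight $G_k^m$ of the new particle is its value of
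\[
G_k(z_{\le k})=\one_{\{Z_k^J\in I_k\}}\,\frac{q_{\le k}(z_{\le k})}{q_{<k}(z_{<k})\,q_{\{k\}}(z_k)} .
\]
\item[4)] \textbf{(Estimator)} Set
\[
\widehat p(x)=\delta^{-d}\prod_{k=1}^d\Big(\frac1M\sum_{m=1}^MG_k^m\Big),
\]
with $\widehat p(x)=0$ if all weights vanish at some level.
\end{itemize}
\end{algorithm}

After steps 1) and 2), $\widehat p$ is a fixed histogram on $\R^d$. Like Gessaman's estimator it belongs to a tree of height $d$. However, the sample is restored to size $M$ at every node, and only the branch leading to $x$ is ever built. No derivatives of the coefficients are evaluated.

The cost depends on how strongly the data couple the two sides of a cut. Let $\mathcal S$ consist of the intervals in $\{1,\dots,d\}$ and their complements. Subscripts $S$ and $S^c$ select blocks of vectors and matrices. For the drift and the initial map we require
\begin{equation}\label{kappa}
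\|\nabla_{S^c}b_S(x)\|_\HS^2+\|\nabla_{S^c}F_S(x)\|_\HS^2\le\kappa\qquad(x\in\R^d,\ S\in\mathcal S).
\end{equation}
For the diffusion we require an integer $r\ge0$ and maps $\psi_S:\R^d\to\R^r$ such that
\begin{equation}\label{rank}
\gamma_S(x,y):=\|\sigma_{SS}(x_S,y_{S^c})-\sigma_{SS}(x)\|_\HS^2+\|\sigma_{SS^c}(x)\|_\HS^2\le L^2r+|\psi_S(x)-\psi_S(y)|^2
\end{equation}
for all $x,y\in\R^d$ and $S\in\mathcal S$. The number $L$ collects the Lipschitz and ellipticity constants; see Subsection \ref{ass}. Our main result, Theorem \ref{main}, states that
\begin{equation}\label{result}
\E\|p(T,\cdot)-\widehat p\|_{L^1}\le\varepsilon\qquad\text{at cost}\qquad e^{C\kappa}\Big(\frac{(1+T)d}{\varepsilon}\Big)^{C(1+r)},
\end{equation}
where $C$ depends only on $L$. The cost is therefore polynomial if $\kappa=O(\log d)$ and $r=O(1)$. Corollary \ref{stat} gives the same bound for the stationary density of a dissipative system, whose drift need not be a gradient.

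In the following examples the initial coordinates are independent, and all bounds on the scalar functions involved are uniform in $d$.

\begin{example}[Dense drifts]
Let
\[
b_i(x)=f_i(x_i)+\sum_{j\neq i}a_{ij}\,g_{ij}(x_i,x_j),
\]
with $f_i$ Lipschitz, $g_{ij}$ $1$-Lipschitz, and both bounded at the origin. Then \eqref{kappa} holds with $\kappa=\max_S\sum_{i\in S,j\notin S}a_{ij}^2$. For mean-field weights $|a_{ij}|\le K/d$ we get $\kappa\le K^2/4$, and the coordinates need not be exchangeable. For long-range weights $|a_{ij}|\le K|i-j|^{-a}$ with $a>1$ we get $\kappa\le2K^2\sum_{l\ge1}l^{1-2a}$. In both cases $K$ is arbitrary.
\end{example}

\begin{example}[Chains with interacting noise]
Suppose that $b_i$ and the $i$-th row of $\sigma$ depend only on $x_i$ and its neighbours in a graph of bounded degree, and that $\sigma_{ij}=0$ for distinct non-adjacent $i,j$. If at most $w$ edges leave each set $\{1,\dots,k\}$, we may take $\kappa=2L^2w$, $r=10w$ and $\psi_S=0$. This covers bead--spring chains with Lipschitz forces and a banded, state-dependent diffusion matrix. It also covers \cite[Example 4.1]{JMP}.
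\end{example}

\begin{example}[Mean-field noise]
Let $\sigma$ be diagonal, with
\[
\sigma_{ii}(x)=s_i\Big(x_i,\frac1d\sum_jf_j(x_j)\Big).
\]
Suppose that the $s_i$ are $K$-Lipschitz and lie between two positive constants, and that $f_j'$ and $f_j''$ are bounded. Then \eqref{rank} holds with $r=1$ and $\psi_S(x)=Kd^{-1/2}\sum_{j\notin S}f_j(x_j)$. Similarly, $\sigma(x)=s\big((1+|x|^2/d)^{1/2}\big)\mathrm{Id}$ has $r=1$, with $\psi_S(x)=K(d+|x_{S^c}|^2)^{1/2}$. This is a bounded, rescaled version of the radial diffusion in \cite[Example 1.4]{JMP}.
\end{example}

To prove \eqref{result}, let $\bar p$ be the exact histogram of $Z^J$, equal to $\delta^{-d}\PP[Z^J\in R]$ on the cell $R$. Then
\begin{equation}\label{split}
\E\|p(T,\cdot)-\widehat p\|_{L^1}\le\underbrace{\|p(T,\cdot)-\bar p\|_{L^1}}_{=:\mathbf I}+\underbrace{\E\|\bar p-\widehat p\|_{L^1}}_{=:\mathbf{II}} .
\end{equation}
Term $\mathbf I$ is a discretisation error. The key to term $\mathbf{II}$ is Theorem \ref{factor}: with high probability, the density of $(z_1,\dots,z_d)$ exceeds the product $q_{<k}\,q_{\{k\}}\,q_{>k}$ by no more than a factor of the size in \eqref{result}. This one-sided bound takes the place of the mixing assumptions that are usual for particle methods.

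The result has limitations. The exponent $C$ is large, and it grows with $T$ unless the dynamics are dissipative. We report no computations, and we do not claim that the dependence on $\kappa$ or $r$ is optimal. Planar lattices have $\kappa$ of order $\sqrt d$, so the bound is not polynomial for them. Finally, unlike the estimator of \cite{JMP}, ours calls the coefficients at every evaluation.

Section \ref{sec2} states the assumptions and estimates the effect of a cut on the Euler iterates. Section \ref{sec3} defines the densities $q_S$, proves the product bound, and derives \eqref{result}.

\section{Assumptions and properties of the Euler iterates}\label{sec2}

\subsection{Assumptions on the data}\label{ass}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The maps $b,\sigma,F,\psi_S$ are continuously differentiable, and there is $L\ge1$ with the following properties.
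\begin{itemize}
\item[\textbf{(A1)}] $b$ and $F$ are $L$-Lipschitz, and $|b(0)|+|F(0)|\le L\sqrt d$.
\item[\textbf{(A2)}] For all $x,y,v\in\R^d$,
\[
\|\sigma(x)-\sigma(y)\|_\HS\le L|x-y|,\qquad\|\sigma(x)\|\le L,\qquad\langle v,\sigma(x)v\rangle\ge|v|^2/L .
\]
\item[\textbf{(A3)}] $T\ge1/L$, and there is $\omega\ge0$ with $\omega T\le L$ such that, for all $x,y$,
\[
2\langle x-y,b(x)-b(y)\rangle+\|\sigma(x)-\sigma(y)\|_\HS^2\le(\omega-1/L)|x-y|^2 .
\]
\item[\textbf{(A4)}] The bounds \eqref{kappa} and \eqref{rank} hold, with $\|\nabla\psi_S\|\le L$ and
\[
\|\nabla\psi_S(x)-\nabla\psi_S(y)\|\le Ld^{-1/2}|x-y| .
\]
\end{itemize}
At fixed $T$, (A3) is no restriction. If the other assumptions hold with $L_0$, take $\omega=(L_0+1)^2$ and $L=\max\{L_0,\omega T,1/T\}$. We call the system \emph{dissipative} if $\omega=0$ is allowed. In that case one $L$ serves for all $T\ge1$.

Constants $C,c>0$ depend only on $L$ and may change from line to line. The step size $\tau$ is always below a threshold that depends only on $L$. We use two classical inequalities for a standard Gaussian vector $\xi$ and a Lipschitz map $g$, which is real-valued in the second one \cite{BLM}:
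\begin{equation}\label{gauss}
\E|g(\xi)-\E g(\xi)|^2\le\E\|\nabla g(\xi)\|_\HS^2,\qquad\log\E e^{g(\xi)-\E g(\xi)}\le\tfrac12\Lip(g)^2 .
\end{equation}

\subsection{Stability, concentration and regularity}

Consider a chain, in any dimension, of the form
\[
Y^0=F(\zeta),\qquad Y^{j+1}=\Phi_j(Y^j),\qquad\Phi_j(x)=x+\tau b_j(x)+\sigma_j(x)\Delta W^j .
\]
We call it \emph{admissible} if its data are $C^1$, the maps $F$ and $b_j$ are $L$-Lipschitz, and each pair $(b_j,\sigma_j)$ satisfies (A2) and (A3). Two independent admissible chains together form an admissible chain. We write $\E_j$ for conditional expectation given the past up to $t_j$. Parts (ii) and (iii) of the next lemma follow the martingale method of \cite{DGW}.

\begin{lemma}\label{stab}
Let $Y$ be admissible and $0\le i\le j\le J$.
\begin{itemize}
\item[(i)] Let $V$ be adapted, with $V^{l+1}=\Phi_l(V^l)+\rho^l$. Suppose that $\E|V^0-Y^0|^2\le a$, and that $\E|\E_l\rho^l|^2\le a\tau^2$ and $\E|\rho^l|^2\le a\tau$ for all $l$. Then $\E|V^j-Y^j|^2\le Ca$.
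\item[(ii)] For vector-valued $g\in C^1$ with bounded gradient, $\E|g(Y^j)-\E g(Y^j)|^2\le C\sup\|\nabla g\|_\HS^2$.
\item[(iii)] For real-valued Lipschitz $g$,
\[
\log\E e^{g(Y^j)-\E g(Y^j)}\le C\Lip(g)^2,\qquad\log\E e^{g(Y^j)-\E_ig(Y^j)}\le C(t_j-t_i)\Lip(g)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\varrho=1+\omega\tau-\tau/(2L)$. For $\tau\le1/(2L^3)$, (A3) gives
\begin{equation}\label{contr}
\E|\Phi_l(x)-\Phi_l(y)|^2\le\varrho|x-y|^2,\qquad\varrho^l\le e^{L-t_l/(2L)}\quad(l\le J).
\end{equation}
\textbf{Proof of (i).} Let $e_l=\E|V^l-Y^l|^2$. Split $\Phi_l(V^l)-\Phi_l(Y^l)$ into its conditional mean and its noise term. Pair the first with $\E_l\rho^l$ and the second with $\rho^l$. This gives
\[
e_{l+1}\le\varrho e_l+C\tau\sqrt{ae_l}+a\tau\le\big(1+\omega\tau-\tau/(4L)\big)e_l+Ca\tau ,
\]
and iteration proves the claim.

\textbf{Proof of (ii) and (iii).} Define $g_j=g$ and $g_l(x)=\E g_{l+1}(\Phi_l(x))$ for $l<j$. By \eqref{contr}, $\Lip(g_l)^2\le\varrho^{j-l}\Lip(g)^2$. Letting $y\to x$ in \eqref{contr} gives $\E|\nabla\Phi_l(x)v|^2\le\varrho|v|^2$. For $g\in C^1$ and any matrix $A$ it follows that
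\[
\langle\nabla g_l(x),A\rangle=\E\big\langle\nabla g_{l+1}(\Phi_l(x)),A\nabla\Phi_l(x)^\top\big\rangle\le\sqrt\varrho\,\|A\|_\HS\sup\|\nabla g_{l+1}\|_\HS .
\]
Hence $\|\nabla g_l\|_\HS^2\le\varrho^{j-l}\sup\|\nabla g\|_\HS^2$.

The sequence $g_l(Y^l)$ is a martingale. Given the past, $Y^{l+1}$ is an $L\sqrt\tau$-Lipschitz function of a standard Gaussian vector. Apply \eqref{gauss} to each increment and to $g_0(F(\zeta))$, and sum using \eqref{contr}.
\end{proof}

From now on $Y$ is the chain \eqref{euler}. It\^o's formula and (A1)--(A3) give $\frac{\mathrm d}{\mathrm dt}\E|X_t|^2\le(\omega-\frac1{2L})\E|X_t|^2+Cd$. Thus $\E|X_t|^2\le Cd$, and $\E|X_t-X_s|^2\le Cd|t-s|$ for $|t-s|\le1$. Part (i), with $V=0$ and with $V^j=X_{t_j}$, now yields
\begin{equation}\label{moments}
\E|Y^j|^2\le Cd,\qquad\E|X_T-Y^J|^2\le Cd\tau .
\end{equation}

Let $\varphi_h$ be the density of $\mathcal N(0,h^2\mathrm{Id})$, in the dimension of its argument. It satisfies $\|\varphi_h(\cdot+v)-\varphi_h\|_{L^1}\le|v|/h$. The next proof is the freezing argument of \cite{FP,DR}, with the dependence on $d$ recorded.

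\begin{lemma}\label{reg}
$X_T$ has a density $p=p(T,\cdot)$. For $0<h\le1$ and $v\in\R^d$,
\[
\|p-p*\varphi_h\|_{L^1}\le C\sqrt d\,h^{1/3},\qquad\|p(\cdot+v)-p\|_{L^1}\le C\sqrt d\,|v|^{1/4}.
\]
The same holds for any solution of the differential equation in \eqref{sde} with $\sup_t\E|X_t|^2\le Cd$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X_T$. For $0<s\le1/L$, let $\mu_s$ be the law of
\[
X^{(s)}=X_{T-s}+\sigma(X_{T-s})(W_T-W_{T-s}).
\]
Then $\E|X_T-X^{(s)}|\le C\sqrt d\,s$, so $\|(\mu-\mu_s)*\varphi_h\|_{L^1}\le C\sqrt d\,s/h$. By (A2), $\mu_s$ is a mixture of Gaussians with covariances at least $sL^{-2}\mathrm{Id}$. Hence $\|\mu_s*\varphi_h-\mu_s\|_{L^1}\le Lh\sqrt{d/s}$. The choice $s=h^{4/3}/L$ gives
\[
\|\mu*\varphi_h-\mu*\varphi_{h/2}\|_{L^1}\le C\sqrt d\,h^{1/3}.
\]
Summing over $h,h/2,h/4,\dots$ proves the existence of $p$ and the first bound. The second is trivial for $|v|\ge1$, and otherwise follows from the first with $h=|v|^{3/4}$.
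\end{proof}

\subsection{The effect of a cut}

Let $(\zeta',Y')$ be an independent copy of $(\zeta,Y)$, and let $S\in\mathcal S$. Replacing the coordinates outside $S$ by those of the copy changes the data inside $S$ by
\begin{equation}\label{defects}
\begin{gathered}
\alpha=|F_S(\zeta_S,\zeta'_{S^c})-F_S(\zeta)|,\qquad\beta_j=|b_S(Y_S^j,Y'^j_{S^c})-b_S(Y^j)|,\\
\gamma_j=\gamma_S(Y^j,Y'^j).
\end{gathered}
\end{equation}
The two copies are typically at distance of order $\sqrt d$. These changes nevertheless obey bounds that do not involve $d$. Put $s_j=\min\{1,T-t_j\}$.

\begin{lemma}\label{cut}
Let $0\le j<J$ and $u\ge1+r$. With probability at least $1-e^{-u}$,
\[
\alpha^2+\beta_j^2\le C(\kappa+u),\qquad\gamma_j\le C\big(r+|\psi_S(Y^J)-\psi_S(Y'^J)|^2+u\sqrt{s_j}\big).
\]
\end{lemma}

\begin{proof}
It suffices to obtain a failure probability $C5^re^{-u}$, since $u$ can then be replaced by a constant multiple of itself.

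\textbf{Step 1: (A decoupled chain)} We use a two-block version of the coupling argument for propagation of chaos \cite{Sz}. Define $U=(U_S,U_{S^c})$ recursively. For $A\in\{S,S^c\}$, let $U_A^0=\E[F_A(\zeta)\mid\zeta_A]$ and
\[
U_A^{l+1}=U_A^l+\tau\bar b_{A,l}(U_A^l)+\bar\sigma_{A,l}(U_A^l)\Delta W_A^l ,
\]
where
\[
\bar b_{A,l}(x_A)=\E\,b_A(x_A,U^l_{A^c}),\qquad\bar\sigma_{A,l}(x_A)=\E\,\sigma_{AA}(x_A,U^l_{A^c}).
\]
By Jensen's inequality, $U_S$ and $U_{S^c}$ are admissible. They are independent, because they use disjoint components of $(\zeta,W)$. Let $U'$ be the corresponding chain for $Y'$.

Apply Lemma \ref{stab}(ii) to $U_{A^c}$, with $U_A$ held fixed. By \eqref{kappa},
\begin{equation}\label{var}
\E|b_A(U^l)-\bar b_{A,l}(U_A^l)|^2\le C\kappa .
\end{equation}
By Jensen's inequality, \eqref{rank}, and Lemma \ref{stab}(ii) with $\|\nabla\psi_A\|_\HS^2\le L^2r$,
\[
\E\big\|\sigma(U^l)-\operatorname{diag}\big(\bar\sigma_{S,l}(U^l_S),\bar\sigma_{S^c,l}(U^l_{S^c})\big)\big\|_\HS^2\le\sum_A\E\gamma_A(U^l,U'^l)\le Cr .
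\]
Also $\E|U^0-Y^0|^2\le2\kappa$, by \eqref{gauss}. Lemma \ref{stab}(i) with $V=U$ therefore gives
\[
\E|U^j-Y^j|^2\le C(\kappa+r).
\]

\textbf{Step 2: (Drift and initial map)} The function $g(x,y)=|b_S(x_S,y_{S^c})-b_S(x)|$ is $2L$-Lipschitz. By \eqref{var} and independence, $\E g(U^j,U'^j)^2\le C\kappa$. Step 1 then implies $\E\beta_j\le C\sqrt{\kappa+r}$. Lemma \ref{stab}(iii) for the chain $(Y,Y')$ gives $\beta_j^2\le C(\kappa+u)$ outside an event of probability $e^{-u}$. The same bound for $\alpha$ follows directly from \eqref{gauss}.

\textbf{Step 3: (Diffusion)} Let $g=\langle v,\psi_S\rangle$ for a unit vector $v\in\R^r$, and write $s=s_j$. We claim that there is a deterministic number $a$ such that
\begin{equation}\label{incr}
|g(Y^J)-g(Y^j)-a|^2\le Csu(1+u/d)
\end{equation}
outside an event of probability $Ce^{-u}$. If $s=1$, this follows from Lemma \ref{stab}(iii).

Otherwise, put $H(y)=\E[g(Y^J)\mid Y^j=y]-g(y)$. The second bound in Lemma \ref{stab}(iii) gives $|g(Y^J)-g(Y^j)-H(Y^j)|^2\le Csu$ with the required probability. To control $H$, start the chain from $y$ at time $t_j$, and let $\vartheta$ be the derivative of $Y^J$ with respect to $y$ in a unit direction $w$. Along the way, the second moments of the chain are at most $C(d+|y|^2)$, by Lemma \ref{stab}(i). Those of its derivative are at most $C$, by \eqref{contr}. Summing increments gives
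\[
\E|Y^J-y|^2\le Cs(d+|y|^2),\qquad\E|\vartheta-w|^2\le Cs .
\]
Hence, by (A4),
\[
|\partial_wH(y)|=\big|\E\langle\nabla g(Y^J),\vartheta-w\rangle+\E\langle\nabla g(Y^J)-\nabla g(y),w\rangle\big|\le C\sqrt s\,(1+|y|/\sqrt d).
\]
By \eqref{moments} and Lemma \ref{stab}(iii), $|Y^j|\le C\sqrt{d+u}$ outside an event of probability $e^{-u}$. The composition of $H$ with the projection onto this ball has squared Lipschitz constant at most $Cs(1+u/d)$. Lemma \ref{stab}(iii), applied to this composition, proves \eqref{incr}.

Now use \eqref{incr} for both $Y$ and $Y'$, and for all $v$ in a $\frac12$-net of the unit sphere with at most $5^r$ points. The numbers $a$ cancel, and \eqref{rank} gives
\[
\gamma_j\le L^2r+2|\psi_S(Y^J)-\psi_S(Y'^J)|^2+Csu+Csu^2/d .
\]
By (A2), also $\gamma_j\le5L^2d$. Since $\min\{d,su^2/d\}\le u\sqrt s$, the assertion follows.
\end{proof}

\section{A data-dependent density estimator with resampling}\label{sec3}

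Fix $\varepsilon\in(0,\frac12]$ and put
\[
n=100(1+T)d/\varepsilon .
\]

\subsection{The tracking process and the densities $q_S$}

With $\theta=1/(16L)$, the rates in \eqref{track} are
\begin{equation}\label{lambda}
\lambda_j=\big(e^{\theta(T-t_j+\sqrt\tau)}-1\big)^{-1},\qquad j=0,\dots,J .
\end{equation}
Write $\ell_j=1+\lambda_j$. Then $\lambda_0\le C$, and $\tau\ell_j\le C\sqrt\tau$ is small. The identity $1+1/\lambda_{j+1}=e^{-\theta\tau}(1+1/\lambda_j)$ gives
\begin{equation}\label{growth}
(1-\theta\tau\ell_j)\lambda_{j+1}\le\lambda_j .
\end{equation}
Moreover $\lambda_j\le Ce^{-\theta(T-t_j)}/(s_j+\sqrt\tau)$, so that
\begin{equation}\label{sums}
\tau\sum_{j<J}\lambda_j\le C\log\frac1\tau,\qquad\tau\sum_{j<J}\lambda_j\Big(\frac1{\ell_j}+\sqrt{s_j}\Big)\le C .
\end{equation}

\begin{lemma}\label{bias}
For $0<\delta\le1$, the first term in \eqref{split} satisfies
\[
\mathbf I\le C\big(d^{3/2}\delta^{1/4}+n\tau^{1/4}\delta^{-2}\big).
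\]
Moreover $\E|Z^J|\le Cn$.
\end{lemma}

\begin{proof}
With $P_j=\prod_{i=j}^{J-1}(1-\tau\lambda_i)$, equations \eqref{euler} and \eqref{track} give
\[
Y^J-Z^J=P_0Y^0+\sum_{j<J}P_{j+1}\big(\tau b(Y^j)+(\sigma(Y^j)-\mathrm{Id})\Delta W^j\big).
\]
If $T-t_i\le1$, then $\lambda_i\ge1/(T-t_i+\sqrt\tau)$. A telescoping product shows that $0\le P_j\le2\sqrt\tau/(s_j+\sqrt\tau)$. Together with \eqref{moments}, this yields
\[
\E|X_T-Z^J|\le C\sqrt d\,\Big(\sqrt\tau+P_0+\tau\sum_jP_{j+1}+\Big(\tau\sum_jP_{j+1}^2\Big)^{1/2}\Big)\le Cn\tau^{1/4}.
\]
In particular $\E|Z^J|\le Cn$.

Let $\Pi$ be the operator that averages over cells. It is the product of the $L^1$-contractions $\Pi_i$ that average in the $i$-th coordinate only. By Lemma \ref{reg},
\[
\|p-\Pi p\|_{L^1}\le\sum_i\|p-\Pi_ip\|_{L^1}\le2d\sup_{|v|\le\delta}\|p(\cdot+v)-p\|_{L^1}\le Cd^{3/2}\delta^{1/4}.
\]
The points within distance $\delta^2$ of a cell boundary have mass at most $2d\delta$ under $\Pi p$. So $X_T$ and $Z^J$ lie in different cells with probability at most
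\[
2d\delta+\|p-\Pi p\|_{L^1}+Cn\tau^{1/4}\delta^{-2}.
\]
Twice this probability bounds $\|\Pi p-\bar p\|_{L^1}$.
\end{proof}

We choose the parameters of Algorithm \ref{alg} as
\begin{equation}\label{param}
\delta=n^{-C_1},\quad J=\lceil Tn^{C_2}\rceil,\quad N=\lceil n^{C_3(1+r)}\rceil,\quad M=\lceil e^{C_4\kappa}n^{C_4(1+r)}\rceil .
\end{equation}
The constants $C_1,\dots,C_4$ depend only on $L$ and are fixed in this order. By Lemma \ref{bias} we can fix $C_1$ and $C_2$ now, so that $\tau$ is below its threshold and $\mathbf I\le\varepsilon/2$. Then $\log(1/\tau)\le C\log n$.

Let $(\zeta^\nu,Y^\nu)$, $\nu=1,\dots,N$, be the pilots, and let $S$ be an interval. Given any argument $z_S=(\zeta_S,Z_S^1,\dots,Z_S^J)$, put $Z_S^0=0$ and $y^0=F_S(\zeta_S,\zeta^\nu_{S^c})$. For $j=0,\dots,J-1$, define
\begin{equation}\label{model}
\begin{aligned}
w^j&=Z_S^{j+1}-Z_S^j-\tau\lambda_j(y^j-Z_S^j),\\
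y^{j+1}&=y^j+\tau b_S(y^j,Y^{\nu,j}_{S^c})+\sigma_{SS}(y^j,Y^{\nu,j}_{S^c})\,w^j .
\end{aligned}
\end{equation}
Then set
\begin{equation}\label{qS}
q_S^\nu(z_S)=\varphi_1(\zeta_S)\prod_{j<J}\varphi_{\sqrt\tau}(w^j),\qquad q_S=\frac1N\sum_{\nu=1}^Nq_S^\nu .
\end{equation}
The map $z_S\mapsto(\zeta_S,w^0,\dots,w^{J-1})$ is a triangular bijection with Jacobian determinant one. Hence $q_S$ is a strictly positive probability density. To sample from it, choose $\nu$ uniformly, draw $\zeta_S$ and the $w^j$ as independent Gaussians, and solve \eqref{model} for $Z_S$.

For $S=\{1,\dots,d\}$ the pilots play no role. The resulting density $q$ is exactly that of the vector $z=(z_1,\dots,z_d)$ generated by \eqref{euler} and \eqref{track}.

\subsection{Domination by a product density}

In this subsection $z$ is generated by \eqref{euler} and \eqref{track}, independently of the pilots. Feeding $z_S$ into \eqref{model} produces a discrete form of Wang's coupling by change of measure for multiplicative noise \cite{Wang}, and Step 2 below adapts his exponential estimate. Singular guiding terms also occur in the simulation of diffusion bridges \cite{DH}. What matters here is that one change of variables, \eqref{track}, realises such a coupling for all blocks and all pilots at once.

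\begin{theorem}\label{factor}
Let $C_3$ be sufficiently large. For each $k\in\{1,\dots,d\}$,
\[
\Lambda_k:=\frac{q(z)}{q_{<k}(z_{<k})\,q_{\{k\}}(z_k)\,q_{>k}(z_{>k})}\le e^{C\kappa}n^{C(1+r)}
\]
with probability at least $1-9/n$ over $z$ and the pilots.
\end{theorem}

\begin{proof}
Fix a non-empty interval $S$ and a pilot $\nu$. Define $\alpha,\beta_j,\gamma_j$ by \eqref{defects}, with this pilot as the independent copy. The conditional expectations $\E_j$ now also condition on all pilots.

\textbf{Step 1: (Error recursion)} Let $y$ solve \eqref{model}, and put $D^j=y^j-Y_S^j$. Then $|D^0|=\alpha$, and \eqref{track} gives
\begin{equation}\label{shift}
w^j=\Delta W_S^j-\tau\lambda_jD^j .
\end{equation}
Write $\tilde b=b_S(\cdot,Y^{\nu,j}_{S^c})$ and $\tilde\sigma=\sigma_{SS}(\cdot,Y^{\nu,j}_{S^c})$. Then $D^{j+1}=v_j+B_j\Delta W^j$, where
\begin{align*}
v_j&=D^j+\tau\big(\tilde b(y^j)-b_S(Y^j)\big)-\tau\lambda_j\tilde\sigma(y^j)D^j,\\
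B_j&=\big(\tilde\sigma(y^j)-\sigma_{SS}(Y^j),\ -\sigma_{SS^c}(Y^j)\big).
\end{align*}
By (A2), $\|B_j\|\le2L$. Insert $\pm\tilde b(Y_S^j)$ in $v_j$ and $\pm\tilde\sigma(Y_S^j)$ in $B_j$. Use (A3) at the points $(y^j,Y^{\nu,j}_{S^c})$ and $(Y_S^j,Y^{\nu,j}_{S^c})$, and the last inequality of (A2). This gives
\begin{align*}
|v_j|^2+\tau\|B_j\|_\HS^2\le{}&\big(1+\omega\tau-\tau\ell_j/L\big)|D^j|^2+2\tau\big(\beta_j+L\sqrt{\gamma_j}\big)|D^j|+\tau\gamma_j\\
&+C\tau^2\big(\ell_j^2|D^j|^2+\beta_j^2\big).
\end{align*}
By Young's inequality and the smallness of $\tau\ell_j$,
\begin{equation}\label{onestep}
|v_j|^2+\tau\|B_j\|_\HS^2\le\big(1+\omega\tau-8\theta\tau\ell_j\big)|D^j|^2+C\tau f_j,\qquad f_j:=\frac{\beta_j^2}{\ell_j}+\gamma_j .
\end{equation}

\textbf{Step 2: (Exponential estimate)} Let $a>0$ and $2a\tau\|B\|^2\le\eta<1$. Diagonalising $BB^\top$ and integrating gives
\[
\log\E\exp\big(a|v+B\Delta W^j|^2\big)\le\frac{a}{1-\eta}\big(|v|^2+\tau\|B\|_\HS^2\big).
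\]
Put $a_j=\theta e^{-\omega t_j}\lambda_j/(16L^2)$. Since $\lambda_{j+1}\le2\lambda_j$, the inequality applies conditionally with $a=a_{j+1}$ and $\eta=\theta\tau\ell_j\le\frac14$. By \eqref{growth},
\[
\frac{a_{j+1}}{1-\eta}(1+\omega\tau-8\eta)\le a_j\frac{e^{-8\eta}}{(1-\eta)^2}\le a_j(1-2\eta)\le a_j-c\tau\lambda_j^2 ,
\]
where the last step uses $\omega T\le L$. With \eqref{onestep} we obtain
\[
\log\E_j\exp\big(a_{j+1}|D^{j+1}|^2\big)\le(a_j-c\tau\lambda_j^2)|D^j|^2+C\tau\lambda_jf_j .
\]
Consequently
\[
\exp\Big(a_j|D^j|^2-a_0\alpha^2+\tau\sum_{i<j}\big(c\lambda_i^2|D^i|^2-C\lambda_if_i\big)\Big)
\]
is a supermartingale that starts at one. By Markov's inequality, for $u>0$ and outside an event of probability $e^{-u}$,
\begin{equation}\label{energy}
\mathcal E:=\tau\sum_{j<J}\lambda_j^2|D^j|^2\le C\Big(\alpha^2+\tau\sum_{j<J}\lambda_jf_j+u\Big).
\end{equation}

\textbf{Step 3: (Likelihood ratio)} Let $\phi_S=\varphi_1(\zeta_S)\prod_{j<J}\varphi_{\sqrt\tau}(\Delta W_S^j)$. By \eqref{shift},
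\[
\frac{\phi_S}{q_S^\nu(z_S)}=e^{\mathcal E}\exp\Big(-\sum_{j<J}\lambda_j\langle D^j,\Delta W_S^j\rangle-\frac{\mathcal E}2\Big).
\]
The second factor has mean one. Outside an event of probability $e^{-u}$ we therefore have
\begin{equation}\label{lr}
\phi_S\le e^{\mathcal E+u}\,q_S^\nu(z_S).
\end{equation}

\textbf{Step 4: (A matching pilot)} We claim that, with probability at least $1-2/n$, some pilot satisfies
\begin{equation}\label{match}
|\psi_S(Y^J)-\psi_S(Y^{\nu,J})|^2\le r .
\end{equation}
This is trivial for $r=0$. Otherwise, by Lemma \ref{stab}(ii), $\psi_S(Y^J)$ lies in a fixed ball of radius $\sqrt{Crn}$ with probability at least $1-1/n$. Split this ball into at most $(Cn)^{r/2}$ sets of diameter at most $\sqrt r$. A set of probability $\pi$ contains $\psi_S(Y^J)$ but no $\psi_S(Y^{\nu,J})$ with probability $\pi(1-\pi)^N\le1/N$. The claim follows once $C_3$ is so large that $N\ge n(Cn)^{r/2}$.

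\textbf{Step 5: (Conclusion)} Take
\[
u=1+r+\log\big(nN(J+2)\big)\le C(1+r)\log n .
\]
By a union bound, with probability at least $1-1/n$, the bounds of Lemma \ref{cut} and the estimates \eqref{energy} and \eqref{lr} hold for all $j<J$ and all pilots simultaneously. For a pilot that satisfies \eqref{match}, they combine with \eqref{sums} to give
\[
\mathcal E\le C\big(\kappa+u+r\log(1/\tau)\big).
\]
Since $q_S\ge q_S^\nu/N$, we conclude that
\[
\phi_S\le e^{C\kappa}n^{C(1+r)}\,q_S(z_S)
\]
with probability at least $1-3/n$. Finally, $q(z)$ is the product of the $\phi_S$ over the three intervals $\{i<k\}$, $\{k\}$ and $\{i>k\}$.
\end{proof}

\subsection{Error and cost of the estimator}

Fix the pilots and a cell $R=I_1\times\dots\times I_d$. Write $\one_R(z)$ for the indicator of $Z^J\in R$, and define
\[
Q_k(R)=\int\prod_{i\le k}\one_{\{Z_i^J\in I_i\}}\,q_{\le k}\,\mathrm dz_{\le k},\qquad
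\chi_k(z_{\le k};R)=\frac{Q_{k-1}(R)}{Q_d(R)}\cdot\frac{\int\one_R\,q\,\mathrm dz_{>k}}{q_{<k}(z_{<k})\,q_{\{k\}}(z_k)} .
\]
All $Q_k(R)$ are positive, $Q_0(R)=1$, and $Q_d(R)=\PP[Z^J\in R]$. The ratio $\chi_k$ compares the conditional law of $z_{\le k}$ given the cell with the law from which infinitely many particles would be drawn at level $k$.

The next lemma needs only an upper tail bound for $\chi_k$. It is a version, for normalising constants, of the coverage bound for sequential Monte Carlo in \cite[Section 3.1]{Gol}. The truncation is as in \cite{CD}, and the martingale is the standard one \cite{DM}.

\begin{lemma}\label{smc}
Let $z$ have density $q$, and let $R(z)$ be the cell containing $Z^J$. For every $K>0$, conditionally on the pilots,
\[
\E\|\widehat p-\bar p\|_{L^1}\le2\,\PP\Big[\max_k\chi_k(z_{\le k};R(z))>K\Big]+d\sqrt{K/M}.
\]
\end{lemma}

\begin{proof}
Fix $R$. Let $\mathcal G$ be the set of $z$ with $Z^J\in R$ and $\chi_k(z_{\le k};R)\le K$ for all $k$. Put
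\[
h_k(z_{\le k})=\frac{\int\one_{\mathcal G}\,q\,\mathrm dz_{>k}}{q_{\le k}(z_{\le k})} .
\]
Then $h_0=\PP[z\in\mathcal G]$ and $h_d=\one_{\mathcal G}$. Since $h_k$ vanishes unless $Z_k^J\in I_k$ and $\chi_k\le K$,
\begin{equation}\label{h}
\int G_kh_k\,q_{\{k\}}\,\mathrm dz_k=h_{k-1},\qquad0\le G_kh_k\le KQ_d/Q_{k-1}.
\end{equation}
Let $h_k^m$ be the value of $h_k$ at the $m$-th particle of level $k$. Define
\[
\widehat Q_k=\prod_{i\le k}\Big(\frac1M\sum_mG_i^m\Big),\qquad H_k=\frac{\widehat Q_{k-1}}M\sum_mG_k^mh_k^m,\qquad H_0=h_0 ,
\]
where both sequences remain zero once all weights have vanished. Given the earlier levels, the particles of level $k$ are independent and identically distributed. By the identity in \eqref{h}, $(H_k)$ is a martingale. The same computation, without truncation and with $k$ as the last level, gives $\E\widehat Q_k=Q_k$.

By the bound in \eqref{h}, the conditional variance of $H_k$ is at most
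\[
\frac{KQ_d}{M}\cdot\frac{\widehat Q_{k-1}}{Q_{k-1}}\cdot H_{k-1}.
\]
Take square roots and then expectations. Since $\E H_{k-1}=h_0\le Q_d$, the Cauchy--Schwarz inequality gives
\[
\E|H_k-H_{k-1}|\le Q_d\sqrt{K/M}.
\]
Furthermore $H_d\le\widehat Q_d$ and $\E(\widehat Q_d-H_d)=Q_d-h_0$. Thus
\[
\E|\widehat Q_d-Q_d|\le2(Q_d-h_0)+dQ_d\sqrt{K/M}.
\]
Summing over all cells proves the lemma.
\end{proof}

We count one unit of cost for an evaluation of $b$, $\sigma$ or $F$, for an elementary operation on real numbers, and for a Gaussian or uniform random number.

\begin{theorem}\label{main}
Assume (A1)--(A4), and let $0<\varepsilon\le\frac12$. With the parameters \eqref{param}, the estimator of Algorithm \ref{alg} satisfies
\[
\E\|p(T,\cdot)-\widehat p\|_{L^1}\le\varepsilon .
\]
The preparation in steps 1) and 2), and each evaluation of $\widehat p$, cost at most
\[
e^{C\kappa}\big((1+T)d/\varepsilon\big)^{C(1+r)},
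\]
where $C$ depends only on $L$.
\end{theorem}

\begin{proof}
\textbf{Step 1: (From $\Lambda_k$ to $\chi_k$)} Fix $k$ and the pilots. Put
\[
Q^+(R)=\int\prod_{i>k}\one_{\{Z_i^J\in I_i\}}\,q_{>k}\,\mathrm dz_{>k}.
\]
Then $\chi_k=\bar\Lambda\,A$, where
\[
\bar\Lambda=\frac{\int\one_R\,q\,\mathrm dz_{>k}}{q_{<k}\,q_{\{k\}}\,Q^+(R)},\qquad A=\frac{Q_{k-1}(R)\,Q^+(R)}{Q_d(R)} .
\]
We evaluate both factors at $R=R(z)$. Integrating first in $z_{>k}$, we find
\[
\E\big[\bar\Lambda/\Lambda_k\big]=\sum_R\int\one_R\,\bar\Lambda\,q_{<k}\,q_{\{k\}}\,q_{>k}\,\mathrm dz=\sum_R\int\one_R\,q\,\mathrm dz=1 .
\]
By Lemma \ref{bias}, there is a fixed family $\mathcal I$ of at most $Cn^2/\delta$ grid intervals whose union contains $Z_k^J$ with probability at least $1-1/n$. The numbers $Q_{k-1}(R)$ sum to one over $(I_i)_{i<k}$, and the numbers $Q^+(R)$ sum to one over $(I_i)_{i>k}$. Hence
\[
\E\big[A\,\one_{\{I_k\in\mathcal I\}}\big]=\#\mathcal I .
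\]
Markov's inequality for the two factors shows that $\chi_k\le Cn^4\delta^{-1}\Lambda_k$ with probability at least $1-3/n$.

\textbf{Step 2: (Error)} By Step 1 and Theorem \ref{factor}, there is $K=e^{C\kappa}n^{C(1+r)}$ such that $\max_k\chi_k>K$ has probability at most $12d/n$, jointly over $z$ and the pilots. This $K$ does not depend on $M$. Averaging Lemma \ref{smc} over the pilots gives
\[
\mathbf{II}\le\frac{24d}{n}+d\sqrt{K/M}\le\frac\varepsilon2
\]
for $C_4$ sufficiently large. Since $\mathbf I\le\varepsilon/2$, the error bound follows from \eqref{split}.

\textbf{Step 3: (Cost)} One value of $q_S$ costs $O(d^2NJ)$, by \eqref{model}. An evaluation of $\widehat p$ needs $O(dM)$ such values and $dM$ selections, each of which costs at most $O(M)$. The preparation costs $O(d^2J(N+dM))$. Now insert \eqref{param}.
\end{proof}

\begin{corollary}\label{stat}
Assume (A1)--(A4) with $F=0$ and $\omega=0$, and let $0<\varepsilon\le\frac12$. Then \eqref{sde} has a unique invariant law with finite second moment, and this law has a density $p_\infty$. With $T=C\log(d/\varepsilon)$ and accuracy $\varepsilon/2$, Algorithm \ref{alg} achieves
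\[
\E\|p_\infty-\widehat p\|_{L^1}\le\varepsilon\qquad\text{at cost}\qquad e^{C\kappa}(d/\varepsilon)^{C(1+r)} .
\]
\end{corollary}

\begin{proof}
By (A3), two solutions driven by the same noise satisfy
\[
\E|X_t-X_t'|^2\le e^{-t/L}\,\E|X_0-X_0'|^2 .
\]
The semigroup is thus a contraction in the quadratic Wasserstein distance, which gives existence and uniqueness. The invariant law inherits the bound $Cd$ on second moments. Lemma \ref{reg} therefore applies both to the stationary solution and to the solution started at $0$, uniformly in $T\ge1$. For $0<h\le1$ it follows that
\[
\|p(T,\cdot)-p_\infty\|_{L^1}\le C\sqrt d\,\big(h^{1/3}+h^{-1}e^{-T/(2L)}\big).
\]
With $h=e^{-3T/(8L)}$, the right-hand side is $C\sqrt d\,e^{-T/(8L)}$. This is at most $\varepsilon/2$ for $T=C\log(d/\varepsilon)$. Theorem \ref{main} completes the proof.
\end{proof}

\end{document}
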